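# Disaggregation of Long Memory Processes on the White Noise Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that long memory can be produced by aggregating elementary processes which have no memory at all. The elementary processes are white noises (i.i.d. sequences) with a common integrable law $\mu$. They may depend on one another, also at different dates, and their sum is divided by their number. Every integrable stationary process of completely positive entropy is such an aggregation, and a stationary Gaussian process is one iff it has a spectral density. For Gaussian processes we also determine which laws $\mu$ can be used. Up to a universal constant, the spectral mass of every set of measure $1/n$ must be at most the squared $L^1$ norm of the mean of $n$ independent variables of law $\mu$. This condition is necessary for every $\mu$, and sufficient when $\mu$ is a scale mixture of normal laws. In particular, fractional Brownian motion of index $H\in(1/2,1)$ is a conditional expectation of a symmetric $1/H$-stable Lévy process.

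*Keywords:* Aggregation; disaggregation; long memory process; convex order; heavy tails.

## 1 Introduction

Long memory (LM) is observed in economic, hydrological and traffic data. A stationary process with finite variance has short memory (SM) if its covariances are absolutely summable, and LM otherwise. Since Granger [8], a standard explanation of LM is that the observed process is a limit of partial aggregations
$$X^N_t=\frac1{B_N}\sum_{i=1}^N Z^i_t \tag{1}$$
of simpler elementary processes $Z^i$. The disaggregation problem asks which processes arise in this way from a given class, see [3, 11]. In the usual constructions, either the $Z^i$ are heterogeneous and some of them are arbitrarily slow, or each of them already has LM, as heavy-tailed ON/OFF sources do [18].

Dacunha-Castelle and Fermín [5] asked how little memory the elementary processes can have. With independent $Z^i$, they disaggregated a large class of LM processes into processes with $\mathcal C^\infty$ spectral densities, and showed that analytic densities do not always suffice. They also observed that a mixture of SM densities is lower semicontinuous. Hence some processes, which they said have "hard" LM, admit no disaggregation of this kind. In [6] they let the innovations of the $Z^i$ interact, with $B_N=N$ for a common innovation, but innovations at different dates remain uncorrelated.

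We answer the question when $B_N=N$ and the interaction is unrestricted. Then neither memory nor heterogeneity is needed. A *white noise of law* $\mu$ will mean an i.i.d. sequence with marginal law $\mu$. Unless otherwise stated, $\mu$ has a finite first moment, and stationary means strictly stationary. For a stationary process $X=\{X_t,\,t\in\mathbb Z\}$, we write
$$X\in\mathcal W(\mu)$$
if $X$ is a limit in finite-dimensional distributions of averages $N^{-1}\sum_{i\le N}Z^i$ of white noises of law $\mu$, with arbitrary joint laws. We first show that every integrable process of completely positive entropy belongs to some $\mathcal W(\mu)$ (Theorem 1). This covers all integrable stationary functionals of i.i.d. sequences, whatever their memory.

The memory of $X$ is paid for by the tails of $\mu$, and our main result gives the price for Gaussian processes. Let $|\Delta|$ be the normalized Lebesgue measure of a Borel set $\Delta\subset\mathbb T=(-\pi,\pi]$. Spectral densities are taken with respect to this measure. Let $X$ be centered Gaussian with spectral measure $\sigma$, let $Z$ be a centered white noise of law $\mu$, and put
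$$\omega_n=\sup_{|\Delta|\le 1/n}\sigma(\Delta)^{1/2},\qquad m_n=\mathbb E\left|\frac{Z_1+\dots+Z_n}{n}\right|. \tag{2}$$
Theorems 2 and 3 state that
$$\Big(\omega_n\le \tfrac1{40}\,m_n\ \text{ for all }n\Big)\ \Longrightarrow\ X\in\mathcal W(\mu)\ \Longrightarrow\ \Big(\omega_n\le 40\,m_n\ \text{ for all }n\Big).$$
The second implication holds for every $\mu$. The first holds for scale mixtures of normal laws, such as symmetric stable and Student laws. With another constant, it also holds for laws with two comparable power tails.

Thus, up to the scale of $\mu$, only the distribution function of the spectral density matters. Its regularity and the position of its singularities play no role, and the only Gaussian processes with no disaggregation are those with a singular spectral component. Fractional Gaussian noise of index $H\in(1/2,1)$ is an aggregation of symmetric $\alpha$-stable white noises, $1<\alpha\le2$, iff $\alpha\le1/H$. Theorem 4 gives the criterion in continuous time.

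It is well known that dependence between different units at different dates can make an average autocorrelated, see Lo and MacKinlay [12]. Networks which generate LM are studied in [4, 15], without requiring the units to be white noises. Our problem turns out to be one of convex order. For Gaussian $\mu$ it is settled by the subgaussian comparison theorem of van Handel [10], but such a $\mu$ yields only bounded spectral densities. For fractional Brownian motion, the comparison of *linear* functionals with those of a stable process is the inequality of Mémin, Mishura and Valkeila [13]. Finally, functionals of a system of completely positive entropy are known to correlate with a Bernoulli shift in a suitable joining [19, §2.9]. This gives the density of a linear span of conditional expectations, whereas Theorem 1 is an exact representation by one white noise.

## 2 Condition for the Existence of Disaggregation in White Noises

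For integrable processes $Y,Z$, write $Y\preceq Z$ if $\mathbb E\Phi(Y)\le\mathbb E\Phi(Z)$ for every convex Lipschitz function $\Phi$ of finitely many coordinates. This is the convex order. We use four elementary properties.

- **(P1)** $\mathbb E[Z\mid\mathcal G]\preceq Z$ for every $\sigma$-field $\mathcal G$.
- **(P2)** If $Y^k\preceq Z$, $c_k\ge0$ and $\sum c_k=1$, then $\sum c_kY^k\preceq Z$, whatever the joint law of the $Y^k$.
- **(P3)** Centered Gaussian vectors are ordered as their covariance matrices are.
- **(P4)** Two white noises satisfy $\xi\preceq\zeta$ as soon as $\xi_0\preceq\zeta_0$.

The first two follow from Jensen's inequality and the third from (P1). For the last, replace the coordinates one at a time.

**Lemma 1.** *Let $X$ be stationary and let $Z$ be a white noise of law $\mu$. The following are equivalent.*

1. *$X\in\mathcal W(\mu)$.*
2. *$X$ is integrable and $X\preceq Z$.*
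3. *There is a jointly stationary coupling $(X,Z)$ with $\mathbb E[Z_t\mid X]=X_t$ for all $t$.*

*In that case the $Z^i$ can be taken exchangeable and jointly stationary with $X$, with $N^{-1}\sum_{i\le N}Z^i_t\to X_t$ almost surely and in $L^1$.*

*Proof.* Assume 3, and let $Z^1,Z^2,\dots$ be conditionally independent copies of $Z$ given $X$. The law of large numbers, applied conditionally, gives the last assertion and hence 1.

Assume 1. By (P2), $X^N\preceq Z$. The $X^N_t$ are uniformly integrable, being averages of variables of law $\mu$. So the inequalities pass to the limit, which gives 2.

Assume 2. By Strassen's theorem [16], integrable random vectors $U\preceq U'$ can be coupled so that $\mathbb E[U'\mid U]=U$. Apply it to blocks of length $d$ of $X$ and $Z$. Concatenate independent copies of the coupled blocks, and shift the result by an independent uniform element of $\{1,\dots,d\}$. This gives a stationary pair $(X^{(d)},Z^{(d)})$ with $\mathbb E[Z^{(d)}_t\mid X^{(d)}]=X^{(d)}_t$. Here $Z^{(d)}$ has the law of $Z$, and $X^{(d)}\to X$ in law.

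The laws of $X^{(d)}_t$ and $Z^{(d)}_t$ do not depend on $d$, which gives tightness and uniform integrability. Any limit point therefore satisfies $\mathbb E[(Z_t-X_t)\psi(X)]=0$ for all bounded continuous $\psi$. This is 3. ∎

Series of processes can be disaggregated term by term.

**Lemma 2.** *Let $\alpha\ge1$, and let $Y^k\preceq\xi^k$, where the $Y^k$ are defined on one probability space and the $\xi^k$ are centered white noises. Let $c_k>0$, $\sum c_k=1$ and $s=\sum_k\|\xi^k_0\|_\alpha/c_k<\infty$. Then $\sum_kY^k\preceq\zeta$ for a centered white noise $\zeta$ with $\|\zeta_0\|_\alpha\le s$.*

*Proof.* Take the $\xi^k$ independent and set $\zeta=\sum\xi^k/c_k$. Then $Y^k/c_k\preceq\xi^k/c_k=\mathbb E[\zeta\mid\xi^k]\preceq\zeta$. Apply (P2). ∎

**Example 1.** Let $X$ be centered Gaussian with spectral density $f\le c$, and let $X'$ be an independent centered Gaussian process with density $c-f$. Then $X$ is the mean of the two Gaussian white noises $X\pm X'$. This applies to the hard LM example of [5], where $f$ is the indicator of a Cantor set of positive measure. Unbounded densities, which include the classical LM models, behave differently. We show in Section 4 that they require infinite variance and infinitely many elementary processes.

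## 3 Disaggregation of LM Processes on the White Noise Class

Let $\delta_t$ be i.i.d. Bernoulli variables with parameter $p$, independent of a process $Y$. Our constructions start from the identity
$$Y_t=\mathbb E\big[p^{-1}\delta_tY_t\mid Y\big].$$
For small $p$, the sampled process looks at $Y$ only at distant dates, so it has little memory. In exchange, its values are large.

**Example 2.** Let $Y$ be centered, stationary and $\ell$-dependent. Take $p=1/(\ell+1)$ and $\delta'_t=\delta_t\prod_{j=1}^{\ell}(1-\delta_{t-j})$, so that $q=\mathbb E\delta'_t\ge p/e$. The dates selected by $\delta'$ are more than $\ell$ apart. Hence $\delta'Y$ has the law of $\delta'\tilde Y$, where $\tilde Y$ is an independent white noise with the marginal law of $Y$. Two applications of (P1) give
$$Y\preceq\xi:=\delta\tilde Y/q,\qquad \|\xi_0\|_\alpha\le e(\ell+1)^{1-1/\alpha}\|Y_0\|_\alpha .$$
Now let $X_t=\sum_{j\ge1}b_j\varepsilon_{t-j}$, where $\varepsilon$ is any centered white noise with finite variance, $b_j=O(j^{H-3/2})$ and $1/2<H<1$. The sum over $2^k\le j<2^{k+1}$ is $2^k$-dependent and has $L^2$ norm $O(2^{k(H-1)})$. By Lemma 2, for each $1\le\alpha<1/H$, the process $X$ is an aggregation of white noises with a finite moment of order $\alpha$.

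A *functional* of $X$ is a process $Y_t=F(\theta^tX)$, where $\theta$ is the shift and $F$ is measurable.

**Definition 1.** A stationary process has *completely positive entropy* if every nonconstant functional with finitely many values has positive entropy rate.

By the Rokhlin–Sinai theorem [14], this holds iff every finite-valued functional $Y$ has a trivial tail field $\bigcap_r\sigma(Y_s,\,s<-r)$. It holds for every process with a trivial tail field and for every functional of such a process. Examples are strongly mixing processes, linear processes, and Gaussian processes with a spectral density, which are two-sided linear processes.

**Theorem 1.** *Let $X$ be an integrable stationary process of completely positive entropy, and let $\varepsilon>0$. Then $X\in\mathcal W(\mu)$ for a law $\mu$ such that*
$$\int|z-\mathbb EX_0|\,d\mu(z)\le\mathbb E|X_0-\mathbb EX_0|+\varepsilon .$$

*Proof.* We may assume $\mathbb EX_0=0$. We first prove the following claim.

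*For every centered integrable functional $Y$ and every $\eta>0$, there are a functional $Y'$ and a centered white noise $\xi$ such that $Y'\preceq\xi$, $\|\xi_0\|_1\le\|Y_0\|_1$ and $\|Y_0-Y'_0\|_1\le\eta$.*

Replacing $Y_0$ by its conditional expectation on a large finite $\sigma$-field, we may assume that $Y_0$ takes finitely many values. Let $\nu$ be its law. Take Bernoulli variables $\delta_t$ with parameter $p$ and uniform variables $U_t$, all mutually independent and independent of $X$. Put
$$\mathcal H_t=\sigma(\delta_s,\ U_s,\ \delta_sY_s;\ s<t),$$
and let $\nu_t$ be the conditional law of $Y_t$ given $\mathcal H_t$.

On the event $\{\delta_{-1}=\dots=\delta_{-r}=0\}$, the measure $\nu_0$ is the conditional law of $Y_0$ given $\mathcal H_{-r}$. This field is contained in $\sigma(Y_s,\,s<-r)\vee\sigma(\delta,U)$. Hence, in total variation distance,
$$\mathbb E\,d_{TV}(\nu_0,\nu)\le rp+\mathbb E\,d_{TV}\big(\mathrm{Law}(Y_0\mid Y_s,\,s<-r),\,\nu\big).$$
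The last term tends to $0$ as $r\to\infty$, because the tail field of $Y$ is trivial. So the left side tends to $0$ with $p$.

We use $U_t$ to realize a maximal coupling of $\nu_t$ and $\nu$. This gives a variable $\tilde Y_t=\phi(\nu_t,Y_t,U_t)$ whose conditional law given $\mathcal H_t$ is $\nu$, with $\mathbb P(\tilde Y_t\ne Y_t)=\mathbb E\,d_{TV}(\nu_0,\nu)$. Set $\xi_t=\delta_t\tilde Y_t/p$. This variable is $\mathcal H_{t+1}$-measurable and independent of $\mathcal H_t$. Therefore $\xi$ is a centered white noise, and $\|\xi_0\|_1=\|Y_0\|_1$.

The construction is stationary, so $Y'_t=\mathbb E[\xi_t\mid X]$ is a functional, and $Y'\preceq\xi$. Since $\delta_t$ is independent of $(X,\tilde Y_t)$, we have $Y'_t=\mathbb E[\tilde Y_t\mid X]$. Thus
$$\|Y_0-Y'_0\|_1\le2\|Y_0\|_\infty\,\mathbb P(\tilde Y_0\ne Y_0),$$
which tends to $0$ with $p$. The claim is proved.

Fix $0<\eta<1$. Apply the claim to $X$, then to the remainder, and so on, with successive errors $\eta^24^{-k}$, $k\ge1$. We obtain $X=\sum_{k\ge0}Y^k$ with $Y^k\preceq\xi^k$, where $\|\xi^0_0\|_1\le\|X_0\|_1$ and $\|\xi_0^k\|_1\le\eta^24^{-k}$ for $k\ge1$. Lemma 2, with $c_0=1-\eta$ and $c_k=\eta2^{-k}$, gives $X\preceq\zeta$ with
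$$\|\zeta_0\|_1\le\frac{\|X_0\|_1}{1-\eta}+\eta .$$
Take $\eta$ small and apply Lemma 1. ∎

Theorem 1 does not control the tails of $\mu$. For a Gaussian process with an arbitrary spectral density, there is no finitely dependent decomposition as in Example 2. The next lemma replaces it.

**Lemma 3.** *Let $0<p\le1$ and $b>0$. Let $\Gamma$ be a $d\times d$ covariance matrix with $\Gamma_{ii}\le b^2$ for all $i$ and operator norm $\|\Gamma\|\le b^2/p$. Let $D=\mathrm{diag}(\delta_1,\dots,\delta_d)$, with $\delta_i$ i.i.d. Bernoulli variables of parameter $p$. Then there is a random matrix $R$, a function of $D$, such that*
$$\mathbb ER=\Gamma^{1/2},\qquad RR^T\le 8\,(b/p)^2D .$$

The statement is related to the restriction theorems of Bourgain and Tzafriri [2]. The scheme of proof, truncation followed by iteration, is the one used by Haagerup and Musat [9] for noncommutative Khintchine inequalities.

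*Proof.* Call a $d\times d$ matrix $A$, with rows $a_i^T$, *admissible* if $\|A\|\le1$ and $|a_i|^2\le p$ for all $i$. For such a matrix put
$$M=\frac1{8p}A^TDA,\qquad K=M(\mathrm{Id}+M)^{-1},\qquad S(A)=\frac1pDA(\mathrm{Id}+M)^{-1}.$$
Then $S(A)=DS(A)$, and
$$S(A)^TS(A)=\frac8pM(\mathrm{Id}+M)^{-2}\le\frac2p\,\mathrm{Id}.$$
We estimate the remainder $A'=A-\mathbb ES(A)=\mathbb E[p^{-1}DAK]$, using $0\le K^2\le K\le M$.

The $i$-th row of $A'$ is $a_i^T\,\mathbb E[K\mid\delta_i=1]$, and
$$0\le\mathbb E[K\mid\delta_i=1]\le\frac{a_ia_i^T}{8p}+\frac{A^TA}8\le\frac14\,\mathrm{Id}.$$
So this row has norm at most $\sqrt p/4$.

For unit vectors $x,y$ we have $x^TA'y=\mathbb E\langle p^{-1}A^TDx,\,Ky\rangle$. Moreover
$$\mathbb E|p^{-1}A^TDx|^2=|A^Tx|^2+\frac{1-p}p\sum_ix_i^2|a_i|^2\le2,\qquad \mathbb E|Ky|^2\le y^T(\mathbb EM)y\le\frac18 .$$
By the Cauchy–Schwarz inequality, $\|A'\|\le1/2$. Hence $2A'$ is admissible.

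Start from the admissible matrix $A_0=\sqrt p\,\Gamma^{1/2}/b$, and define $A_{k+1}=2(A_k-\mathbb ES(A_k))$. The matrix $S=\sum_{k\ge0}2^{-k}S(A_k)$ satisfies $\mathbb ES=A_0$, $S=DS$ and $\|S\|^2\le8/p$. Therefore $SS^T\le(8/p)D$, and we take $R=bS/\sqrt p$. ∎

We also need an upper bound for the numbers $m_n$ of (2). For any decomposition $Z_0=Z'+Z''$, centering the two parts gives
$$m_n\le2\|Z'\|_1+n^{-1/2}\|Z''\|_2 . \tag{3}$$
In particular $m_n\to0$.

**Definition 2.** The law $\mu$ is a *normal scale mixture* if it is the law of $VG$, where $G$ is standard normal, $V\ge0$ is independent of $G$, and $0<\mathbb EV<\infty$.

**Theorem 2.** *Let $X$ be a centered stationary Gaussian process and let $\mu$ be a normal scale mixture. If $\omega_n\le m_n/40$ for all $n\ge1$, then $X\in\mathcal W(\mu)$.*

*Proof.* By scaling and Lemma 1, it is enough to assume $\omega_n\le m_n$ for all $n$ and to prove $X\preceq40Z$. Since $m_n\to0$, the process $X$ has a spectral density $f$. We cut the law of $V$ into bands, and let each band carry one independent component of $X$.

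*Step 1: the bands.* Write $V=Q(U)$, with $U$ uniform on $(0,1]$ and $Q$ nonincreasing. Let $\Lambda(u)=\int_0^uQ$. Put $u_0=1$, and for $j\ge1$ let $u_j$ be the smallest solution of $\Lambda(u)=2^{-j}\mathbb EV$. For $j\ge0$ define
$$J_j=(u_{j+1},u_j],\qquad p_j=u_j-u_{j+1},\qquad a_j=\int_{J_j}Q=2^{-j-1}\mathbb EV,\qquad v_j=\frac{a_j}{p_j}.$$
By concavity of $\Lambda$, $u_{j+1}\le u_j/2$. So the $J_j$ partition $(0,1]$, and $u_j/2\le p_j\le u_j$. Consider the concave nondecreasing function
$$\Psi(u)=\sum_{j\ge0}a_j^2\min(1,u/p_j),\qquad u\ge0 .$$
We claim that
$$m_n^2\le100\,\Psi(1/n). \tag{4}$$
Let $u=1/n\in J_k$. Split $VG$ into $Z'=VG\,1_{\{U\le u_k\}}$ and $Z''=VG\,1_{\{U>u_k\}}$. Since $p_{k+1}\le u$,
$$\|Z'\|_1\le\Lambda(u_k)=4a_{k+1}\le4\,\Psi(u)^{1/2}.$$
On $J_j$ we have $Q\le v_{j+1}$, so $\int_{J_j}Q^2\le a_jv_{j+1}=2a_{j+1}^2/p_{j+1}$. Also $u/p_j\le2$ for $j\le k$. Therefore
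$$u\|Z''\|_2^2\le2\sum_{j=1}^ka_j^2\,\frac u{p_j}\le4\,\Psi(u).$$
Now (3) gives (4).

*Step 2: the components.* Let $f^*$ be the nonincreasing rearrangement of $f$ on $(0,1]$. For $0<u\le1$ take $n=\lfloor1/u\rfloor$, so that $u\le1/n\le2u$. By (4),
$$\int_0^uf^*\le\omega_n^2\le100\,\Psi(2u)\le200\,\Psi(u). \tag{5}$$
Put $b_j^2=200a_j^2$. Let $\mathcal C\subset L^1(\mathbb T)$ be the set of sums $\sum_jf_j$ with
$$0\le f_j\le b_j^2/p_j,\qquad\int f_j\le b_j^2 . \tag{6}$$
For each $j$, (6) defines a weakly compact convex set, and $\sum b_j^2<\infty$. Hence $\mathcal C$ is weakly compact and convex.

Let $\varphi$ be a bounded real function, and let $\psi$ be the nonincreasing rearrangement of its positive part. Then
$$\sup_{h\in\mathcal C}\int h\varphi=\sum_j\frac{b_j^2}{p_j}\int_0^{p_j}\psi=200\int_0^1\psi\,d\Psi\ \ge\ \int_0^1\psi f^*\ \ge\ \int f\varphi .$$
The first inequality follows from (5), because $\psi$ is a positive mixture of indicators of intervals $(0,u]$. The second is the Hardy–Littlewood rearrangement inequality. By the Hahn–Banach theorem, $f\in\mathcal C$. Thus $f=\sum f_j$ with (6). Averaging $f_j(\lambda)$ and $f_j(-\lambda)$, we may take each $f_j$ even.

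*Step 3: sampling.* Fix $d$, and let $\Gamma_j$ be the $d\times d$ covariance matrix associated with $f_j$. By (6), its diagonal entries are at most $b_j^2$ and its norm is at most $b_j^2/p_j$. We realize $(X_1,\dots,X_d)$ as $\sum_j\Gamma_j^{1/2}\eta_j$, with independent standard Gaussian vectors $\eta_j$.

Let $U_1,\dots,U_d$ be independent uniform variables, independent of the $\eta_j$, and put $D_j=\mathrm{diag}(1_{\{U_t\in J_j\}})_{t\le d}$. Lemma 3 provides matrices $R_j$, functions of $D_j$, with
$$\mathbb ER_j=\Gamma_j^{1/2},\qquad R_jR_j^T\le(40v_j)^2D_j .$$
Set $Y=\sum_jR_j\eta_j$. Each coordinate of the $j$-th term has $L^1$ norm at most $40a_j$. So the series converges in $L^1$, and
$$\mathbb E[Y\mid\eta_0,\eta_1,\dots]=(X_1,\dots,X_d).$$

Let $\bar V_t=v_j$ when $U_t\in J_j$. Given $U_1,\dots,U_d$, the vector $Y$ is centered Gaussian with covariance
$$\sum_jR_jR_j^T\le40^2\,\mathrm{diag}(\bar V_t^2).$$
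Take i.i.d. standard normal variables $G_t$, independent of everything else. By (P1), then (P3) conditionally on the $U_t$, then (P1) again,
$$(X_t)_{t\le d}\ \preceq\ Y\ \preceq\ 40\,(\bar V_tG_t)_{t\le d}\ \preceq\ 40\,(Q(U_t)G_t)_{t\le d}.$$
The last comparison holds because $v_j$ is the mean of $Q$ on $J_j$. As $d$ is arbitrary, $X\preceq40Z$. ∎

**Remark 1.** Some assumption on $\mu$ is needed, since bounded white noises have bounded aggregations. Normal mixtures can however be replaced by centered nondegenerate laws which satisfy, for some $b\ge1$,
$$\mathbb P(|Z_0|>x)\le b\,\min\{\mathbb P(Z_0>2x),\,\mathbb P(Z_0<-2x)\},\qquad x>0 .$$
This holds if both tails are of order $x^{-\alpha}$ at infinity. The constant $40$ is then replaced by a constant depending on $b$.

Indeed, iterating the assumption gives $\mathbb P(|Z_0|>x/y)\le b\,y^{\log_2b}\,\mathbb P(|Z_0|>x)$ for $y\ge1$. So, for an independent standard normal $G$, there is $c=c(b)\in(0,1]$ with
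$$c\,\mathbb P(|GZ_0|>x)\le\mathbb P(\pm Z_0>x),\qquad x>0 .$$
Let $\beta$ be an independent Bernoulli variable with parameter $c$. The centered variable $\beta GZ_0$ has both tails below those of $Z_0$, so $cGZ_0\preceq\beta GZ_0\preceq Z_0$. The law of $cGZ_0$ is a normal scale mixture. By symmetrization, its numbers $m_n$ are at least $c/3$ times those of $\mu$. Apply Theorem 2 to this law, and then (P4).

## 4 Tails of the elementary processes

We now show that these results are optimal. The obstruction is that a white noise cannot be well predicted from a signal which carries little information per unit of time. For signals of zero entropy this is the classical disjointness argument, see [7]. We write $\mathcal I$ for mutual information and $Z_1^d=(Z_1,\dots,Z_d)$.

**Lemma 4.** *Let $(W,Z)$ be jointly stationary, where $Z$ is a centered integrable white noise. If $\liminf_d d^{-1}\mathcal I(Z_1^d;W_1^d)\le1/n$, then*
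$$\mathbb E\big|\mathbb E[Z_0\mid W]\big|\le20\,m_n .$$

*Proof.* We first prove the standard converse of (3). Let $S=(Z_1^2+\dots+Z_n^2)^{1/2}$ and $s=\mathbb ES$, which we may assume positive. Symmetrization and Khintchine's inequality with constant $\sqrt2$ [17] give $s\le2\sqrt2\,nm_n$.

Let $S'$ be defined as $S$, with $Z_1$ omitted. It is independent of $Z_1$, and $\mathbb ES'\le s$. By Jensen's inequality,
$$s=n\,\mathbb E\frac{Z_1^2}S\ge n\,\mathbb E\frac{Z_1^2}{|Z_1|+S'}\ge n\,\mathbb E\frac{Z_1^2}{|Z_1|+s}.$$
Put $Z'=Z_01_{\{|Z_0|>s\}}$ and $Z''=Z_0-Z'$. It follows that $\|Z'\|_1\le2s/n$ and $\|Z''\|_2^2\le2s^2/n$. Hence
$$\|Z'\|_1+n^{-1/2}\|Z''\|_2\le10\,m_n . \tag{7}$$

Fix $r$. Since the $Z_t$ are independent,
$$\mathcal I(Z_1^d;W_1^d)\ge\sum_{t=1}^d\mathcal I(Z_t;W_1^d)\ge(d-2r)\,\mathcal I(Z_0;W_{-r}^r).$$
So $\mathcal I(Z_0;W_{-r}^r)\le1/n$. Let $P$ be the law of $(Z_0,W_{-r}^r)$ and $P'$ the product of its marginals. The squared Hellinger distance is bounded by the relative entropy, so $\int(\sqrt{dP}-\sqrt{dP'})^2\le1/n$.

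Let $\psi$ be a function of $W_{-r}^r$ with $|\psi|\le1$. As $Z_0$ is centered, $\mathbb E[Z_0\psi]=\int Z_0\psi\,d(P-P')$. The contribution of $Z'$ is at most $2\|Z'\|_1$. For $Z''$, write $dP-dP'=(\sqrt{dP}+\sqrt{dP'})(\sqrt{dP}-\sqrt{dP'})$. By the Cauchy–Schwarz inequality, its contribution is at most $2n^{-1/2}\|Z''\|_2$. Thus $\mathbb E[Z_0\psi]\le20m_n$ by (7). Take the supremum over $\psi$ and let $r\to\infty$. ∎

**Theorem 3.** *Let $\mu$ be any law with a finite first moment.*

1. *If $X\in\mathcal W(\mu)$ is a centered stationary Gaussian process, then $\omega_n\le40\,m_n$ for all $n$.*
2. *A nonconstant finite-valued stationary process of zero entropy rate does not belong to $\mathcal W(\mu)$.*

*Consequently, a stationary process has completely positive entropy iff each of its bounded functionals is an aggregation of integrable white noises.*

*Proof.* In both cases, suppose $X\in\mathcal W(\mu)$ and take the stationary coupling $(X,Z)$ of Lemma 1.

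For 1, it suffices to bound $s=\sigma(\Delta)^{1/2}$ for a symmetric set $\Delta$ with $|\Delta|\le2/n$ and $s>0$. Let $Y$ be obtained from $X$ by the linear filter with transfer function $1_\Delta$, so that $\mathrm{Var}\,Y_0=s^2$. Let $G$ be a standard Gaussian white noise independent of $(X,Z)$, and put
$$W=Y+s\sqrt{n/2}\;G .$$
Let $\Gamma$ be the covariance matrix of $Y_1^d$. The data processing inequality gives
$$\mathcal I(Z_1^d;W_1^d)\le\mathcal I(Y_1^d;W_1^d)=\frac12\log\det\Big(\mathrm{Id}+\frac{2\Gamma}{ns^2}\Big)\le\frac{\mathrm{tr}\,\Gamma}{ns^2}=\frac dn .$$
Since $W$ is a function of $(X,G)$, we have $\mathbb E[Z_0\mid W]=\mathbb E[X_0\mid W]$. By Lemma 4, this variable has $L^1$ norm at most $20m_n$.

On the other hand, let $\tilde W$ be the value at time $0$ of the filter $1_\Delta$ applied to $W$. The pair $(X_0,\tilde W)$ is Gaussian, with
$$\mathrm{Cov}(X_0,\tilde W)=s^2,\qquad \mathrm{Var}\,\tilde W=s^2(1+n|\Delta|/2)\le2s^2 .$$
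Therefore
$$20\,m_n\ge\mathbb E\big|\mathbb E[X_0\mid\tilde W]\big|\ge s/\sqrt\pi ,$$
and $s\le40m_n$.

For 2, center $X$ and $Z$, and take $W=X$. The information rate is at most the entropy rate of $X$, which is $0$. Lemma 4 gives $\mathbb E|X_0|\le20m_n$ for every $n$, so $X$ is constant.

The last assertion follows from 2 and Theorem 1. ∎

**Corollary 1.** *Let $X$ be a centered stationary Gaussian process and let $1<\alpha<2$.*

1. *$X\in\mathcal W(\mu)$ for some integrable $\mu$ iff $X$ has a spectral density $f$.*
2. *$\mu$ can be chosen symmetric $\alpha$-stable iff $f$ exists and belongs to weak $L^p$, where $p=\alpha/(2-\alpha)$.*
3. *$\mu$ can be chosen with a finite moment of order $\alpha$ iff $\sum_nn^{\alpha-2}\omega_n^\alpha<\infty$.*
4. *$\mu$ can be chosen with finite variance iff $f$ exists and is bounded.*

*Proof.* In 1, necessity follows from Theorem 3 and $m_n\to0$. Sufficiency follows from Theorem 1.

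For 2, a symmetric stable law is a normal scale mixture, and $m_n=cn^{1/\alpha-1}$ with $c$ proportional to its scale. By Theorems 2 and 3, the condition is $\sigma(\Delta)\le C|\Delta|^{1-1/p}$ for all $\Delta$. This characterizes densities in weak $L^p$.

In 3, the condition is equivalent to $\sum_k2^{k(\alpha-1)}\omega_{2^k}^\alpha<\infty$, since $\omega_n$ is monotone. By (3), $m_n$ is at most twice the Peetre functional $K(n^{-1/2},Z_0;L^1,L^2)$. The real interpolation identity $(L^1,L^2)_{2-2/\alpha,\,\alpha}=L^\alpha$ [1, Chapter 5] then shows that $\sum_k2^{k(\alpha-1)}m_{2^k}^\alpha<\infty$ when $Z_0\in L^\alpha$. With Theorem 3, this proves necessity.

Conversely, let $V$ take the value $2^k\omega_{2^k}$ with probability $2^{-k-1}$, for $k\ge0$. Then $V\in L^\alpha$. If $2^k\le n<2^{k+1}$, one of $n$ independent copies of $V$ takes this value with probability at least $1-e^{-1/2}$. For the law of $VG$ we get
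$$nm_n=\sqrt{2/\pi}\;\mathbb E(V_1^2+\dots+V_n^2)^{1/2}\ge cn\omega_n .$$
So Theorem 2 applies to a multiple of $VG$.

In 4, finite variance gives $m_n=O(n^{-1/2})$, hence $\sigma(\Delta)\le C|\Delta|$ by Theorem 3. The converse is Example 1. ∎

**Example 3.** Let $1/2<H<1$. Fractional Gaussian noise of index $H$ and the Gaussian FARIMA$(0,H-\frac12,0)$ process have $f(\lambda)\asymp|\lambda|^{1-2H}$, so $\omega_n\asymp n^{H-1}$. For $1<\alpha\le2$, they are aggregations of symmetric $\alpha$-stable white noises iff $\alpha\le1/H$. They are aggregations of white noises with a finite moment of order $\alpha$ iff $\alpha<1/H$. The same holds for every even rearrangement of $f$, lower semicontinuous or not.

Finally, an infinite population is needed for these processes, even if no moment is required.

**Proposition 1.** *A centered stationary Gaussian process is a sum of finitely many white noises, with arbitrary laws and arbitrary mutual dependence, iff it has a bounded spectral density.*

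*Proof.* Sufficiency is Example 1. Conversely, add an independent standard Gaussian white noise to $X$. The result $X'$ is a sum of $N$ white noises for some $N$. Given $\varepsilon>0$, choose $r>0$ so that, at a given date, each of them exceeds $r$ in absolute value with probability at most $\varepsilon$.

Let $A_d$ be the set of $x\in\mathbb R^d$ with $|x_t|>Nr$ for at least $d/4$ indices. For $\varepsilon$ small enough,
$$\mathbb P(X'\in A_d)\le N2^d\varepsilon^{d/(4N)}\le Ne^{-d}.$$

Let $\Delta$ be symmetric with $\sigma(\Delta)>0$, and put $\rho=2Nr$. Let $Y$ be an independent centered Gaussian process with spectral measure $\rho^21_\Delta\sigma/\sigma(\Delta)$. Then $\mathbb P(|X'_t+Y_t|>Nr)\ge1/2$, so $\mathbb P(X'+Y\in A_d)\ge1/3$. Hence the relative entropy of $X'+Y$ with respect to $X'$, on $d$ consecutive dates, is at least $d/3-O(1)$.

Let $T$ be the $d\times d$ covariance matrix associated with $1_\Delta\sigma$. The covariance of $X'$ is at least $\mathrm{Id}+T$. By the formula for Gaussian laws, the same relative entropy is at most
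$$\frac{\rho^2}{2\sigma(\Delta)}\,\mathrm{tr}\big[(\mathrm{Id}+T)^{-1}T\big]\le\frac{\rho^2}{2\sigma(\Delta)}\log\det(\mathrm{Id}+T).$$
Let $f$ be the density of the absolutely continuous part of $\sigma$. By the Kolmogorov–Szegő formula,
$$\lim_d\frac1d\log\det(\mathrm{Id}+T)=\int_\Delta\log(1+f)\le\int_\Delta\sqrt f\le\sqrt{|\Delta|\,\sigma(\Delta)} .$$
Comparing the two bounds gives $\sigma(\Delta)\le\frac94\rho^4|\Delta|$. ∎

## 5 Continuous time processes

In continuous time, white noises are replaced by Lévy processes. Let $B=\{B_t,\,t\ge0\}$ be a centered Gaussian process with stationary increments, with $B_0=0$ and
$$\mathbb E(B_{t+h}-B_t)^2=\int_{\mathbb R}\frac{|e^{ih\lambda}-1|^2}{\lambda^2}\,d\sigma(\lambda),$$
where $\sigma$ is symmetric and $\int(1+\lambda^2)^{-1}d\sigma<\infty$. For a nonzero centered integrable Lévy process $L$, put
$$\kappa=\sup_{t>0}\ \frac{t}{\mathbb E|L_t|}\ \sup\big\{\sigma(\Delta)^{1/2}:\ \Delta\subset\mathbb R,\ \mathrm{Leb}(\Delta)\le2\pi/t\big\}.$$

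**Theorem 4.** *If $B$ and $L$ can be coupled so that $\mathbb E[L_t\mid B]=B_t$ for all $t$, then $\kappa\le40$.*

*Conversely, suppose that $L$ is a Brownian motion time-changed by an independent subordinator, and that $\kappa\le1/60$. Then such a coupling exists, and there are exchangeable copies $L^i$ of $L$ with $N^{-1}\sum_{i\le N}L^i_t\to B_t$ almost surely for each $t$.*

*Proof.* The increments of $B$ with step $h$ form a stationary Gaussian sequence. Its spectral measure $\sigma_h$ is the image of $|e^{ih\lambda}-1|^2\lambda^{-2}d\sigma(\lambda)$ under $\lambda\mapsto h\lambda \bmod 2\pi$. The increments of $L$ form a white noise with $m_n=\mathbb E|L_{nh}|/n$.

Assume that the coupling exists. Let $\Delta\subset\mathbb R$ be bounded with $\mathrm{Leb}(\Delta)\le2\pi/t$, and take $h=t/n$ with $n$ large. Then $h\Delta\subset\mathbb T$ and $|h\Delta|\le1/n$. By Lemma 1 and Theorem 3, as $n\to\infty$,
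$$(1-o(1))\,h\,\sigma(\Delta)^{1/2}\le\sigma_h(h\Delta)^{1/2}\le40\,\mathbb E|L_t|/n .$$
Unbounded sets follow by monotone convergence, so $\kappa\le40$.

For the converse, the increments of $L$ are normal scale mixtures. When $h\lambda\in\mathbb T+2\pi k$, we have $|e^{ih\lambda}-1|^2\lambda^{-2}\le h^2w_k$, where $w_0=1$ and $w_k=4\pi^{-2}(2|k|-1)^{-2}$ for $k\ne0$. These weights have sum $2$. So for $\Delta\subset\mathbb T$ with $|\Delta|\le1/n$,
$$\sigma_h(\Delta)\le h^2\sum_kw_k\,\sigma\big(h^{-1}(\Delta+2\pi k)\big)\le2\kappa^2m_n^2\le(m_n/40)^2 .$$
Theorem 2 applies to the increments. Taking partial sums gives $(B_{kh})_k\preceq(L_{kh})_k$ for every $h>0$.

Apply Strassen's theorem on increasing finite sets of dyadic times, and pass to a weak limit as in Lemma 1. We obtain a coupling with $\mathbb E[L_t\mid B]=B_t$ at dyadic times. It extends to all $t$ because both processes are continuous in $L^1$. Conditionally independent copies of $L$ given $B$ yield the last assertion. ∎

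**Example 4.** For fractional Brownian motion of index $H\in(1/2,1)$, we have $d\sigma=c|\lambda|^{1-2H}d\lambda$, so
$$\kappa=c_H\sup_{t>0}\frac{t^H}{\mathbb E|L_t|}.$$
The symmetric $1/H$-stable Lévy process is a subordinated Brownian motion, and for it $\mathbb E|L_t|$ is proportional to $t^H$. Hence fractional Brownian motion is a conditional expectation of a constant multiple of this process, and is the aggregation of exchangeable copies of that multiple. No other stable index is possible.
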